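# Worst-case lower bounds for sparse phase retrieval from equidistant Fourier intensities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Prony's method recovers $N$ spikes from $\mathcal O(N^2)$ equidistant Fourier intensities if the knot differences are distinct, the two outer coefficients differ in modulus, and the product of step size and support length is below $\pi$. We show that no linear number of consecutive samples suffices for all such signals. Under exactly these assumptions, we construct pairs of signals, not related by a trivial ambiguity, whose first $2(2N/3)^{3/2}-\mathcal O(N)$ intensities coincide. Half of this bound holds for positive spikes and for real splines of any fixed order. The step size in these examples is close to the permitted limit. If the limit $\pi$ is raised to $(1+\kappa)\pi$ for a fixed $0<\kappa<1$, then $\Theta(N^2)$ initial samples are necessary and sufficient to determine the remaining samples of every such spike signal. For the limit $\pi$ itself, the worst-case order lies between $N^{3/2}$ and $N^2$.

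## 1 Introduction

In sparse phase retrieval, a signal with few parameters has to be identified from the modulus of its Fourier transform. Two basic models on the real line are the spike signals

$$f(t)=\sum_{j=1}^N c_j^{(0)}\,\delta(t-T_j)\tag{1.1}$$

and, for $m\ge1$, the splines

$$f(t)=\sum_{j=1}^N c_j^{(m)}\,B_{j,m}(t),\tag{1.2}$$

where $B_{j,m}$ is the B-spline of order $m$ on the real knots $T_j<\dots<T_{j+m}$. Beinert and Plonka [BP17] recover such signals from $\mathcal O(N^2)$ intensities $|\widehat f(h\ell)|$, $\ell=0,1,2,\dots$, under three explicit assumptions, which we recall in Section 2.

The quadratic count arises because Prony's method is applied to $|\widehat f|^2$, which has $N(N-1)+1$ frequencies in the case (1.1). The signal itself has only $3N$ real parameters, and $2N$ samples suffice if the phases are known. This suggests that the same assumptions might already guarantee uniqueness from $\mathcal O(N)$ samples.

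**Contribution of this paper.** We prove that they do not. For every $N\ge19$, we construct two positive spike signals that satisfy all assumptions of [BP17] and have different intensity functions, although

$$|\widehat f(h\ell)|=|\widehat g(h\ell)|\qquad\text{for all integers }|\ell|\le(2N/3)^{3/2}-\tfrac73N .$$

For complex coefficients, it follows that more than $2(2N/3)^{3/2}-\frac{14}3N$ initial samples are needed. We obtain the same exponent for splines of any fixed order.

The bounds depend on the product of $h$ and the support length, which has to stay below $\pi$ in [BP17]. If it has to stay below $(1-\kappa)\pi$ with $0<\kappa\le1/10$, our lower bound has the order $N\min\{\sqrt N,1/\kappa\}$. If it only has to stay below $(1+\kappa)\pi$ with $0<\kappa<1$, then at least $\kappa N^2/(1+\kappa)^2-4N$ initial samples are needed to determine the later ones. The quadratic order of Prony's method is thus optimal after an arbitrarily small fixed relaxation of the step size condition.

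These results concern guarantees for all signals of a class. They do not exclude that almost every signal is determined by fewer samples. We also do not close the gap between $N^{3/2}$ and $N^2$ for the limit $\pi$.

**Related work on sparse phase retrieval.** Uniqueness from the complete intensity function is studied in [RCLV13] for spikes with distinct knot differences, and in [XX26] for unions of intervals. Quadratic upper bounds for equidistant samples appear in [CEG13, BP17, BR23]. Bodmann and Abouserie [BA22] point out the discrepancy between the quadratic count and the number of unknowns. They obtain a linear count by adding interference measurements. We are not aware of an earlier superlinear lower bound under the assumptions of [BP17].

Our construction borrows an idea from Fourier quasicrystals. By expanding a logarithm, Kurasov and Sarnak [KS20] show that the zeros of certain exponential polynomials carry a measure whose positive spectrum lies in a finitely generated semigroup. The polynomial (3.1) below is a one-variable version of the example in [KS20, Section 3], with a variable parameter, and Lemma 3.2 starts with their argument. A related phenomenon is the existence of non-degenerate linear recurrences with quadratically many zeros [BB95]. Here, we have to turn scattered zeros into an uninterrupted run of equal intensities while keeping the assumptions of [BP17].

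**Organization of this paper.** Section 2 fixes the assumptions and describes the partial reflection behind our lower bounds. Section 3 contains the bound for spikes, and Section 4 transfers it to splines. In Section 5, we prove the quadratic bound for the relaxed step size. Section 6 gives examples, one of which shows that the precise sample count in [BP17, Theorem 3.1] is too small for $N=2$.

## 2 Ambiguities of the sampled phase retrieval problem

We use $\widehat f(\omega)=\int f(t)\,\mathrm e^{-\mathrm i\omega t}\,\mathrm dt$. The intensity $|\widehat f|$ is unchanged by unimodular factors, by shifts, and by the map $f\mapsto\overline{f(-\cdot)}$. Their combinations are the *trivial ambiguities*. After a dilation of the time axis, we may assume $h=1$, and we do so throughout.

We regard (1.1) as the case $m=0$. For every $m$, the distributional derivative has the form

$$f^{(m)}=\sum_{j=1}^{N+m}c_j^{(0)}\,\delta(\cdot-T_j),\qquad T_1<\dots<T_{N+m}.$$

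We call $f$ *admissible* if it satisfies the assumptions of [BP17, Theorems 3.1 and 4.1] and has no inactive knots:

- **(A1)** All $c_j^{(0)}$ are non-zero, and the differences $T_j-T_k$, $j\ne k$, are pairwise distinct.
- **(A2)** $|c_1^{(0)}|\ne|c_{N+m}^{(0)}|$.
- **(A3)** The support length $L(f):=T_{N+m}-T_1$ is smaller than $\pi$.

A finite list of real numbers $x_j$ is *collision-free* if $x_{j_1}+x_{j_2}=x_{j_3}+x_{j_4}$ implies $\{j_1,j_2\}=\{j_3,j_4\}$. Equivalently, its entries are distinct and have pairwise distinct differences as in (A1). Collision-freeness modulo $2\pi$ is defined in the same way.

Let $M(N)$ be the least $M$ such that any two admissible signals (1.1) with equal intensities at $0,\dots,M-1$ agree up to trivial ambiguities. We first record the known quadratic upper bound.

**Proposition 2.1.** *If the intensities of two signals (1.1) agree at $0,\dots,2N(N-1)$, then they agree on $\mathbb Z$. Moreover, $M(N)\le2N(N-1)+1$.*

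*Proof.* On the integers, $|\widehat f(\ell)|^2-|\widehat g(\ell)|^2=\sum_\nu\gamma_\nu z_\nu^\ell$ with at most $2N(N-1)+1$ distinct unimodular $z_\nu$. The samples give a Vandermonde system, so all $\gamma_\nu$ vanish.

Under (A3), all frequencies lie in $(-\pi,\pi)$, and hence $|\widehat f|=|\widehat g|$ on $\mathbb R$. By the second step of the proof of [BP17, Theorem 3.1], two signals (1.1) with (A1), (A2) and the same intensity function agree up to trivial ambiguities. ∎

For a spike signal $a=\sum_r a_r\,\delta(\cdot-\alpha_r)$ with real coefficients, we write

$$S_a(\omega):=\sum_r a_r\sin(\omega\alpha_r).$$

**Lemma 2.2.** *Let $a$ and $b$ be real spike signals, and let $f=a+b$ and $g=a+b(-\cdot)$. Then*

$$|\widehat f(\omega)|^2-|\widehat g(\omega)|^2=4\,S_a(\omega)\,S_b(\omega).\tag{2.1}$$

*If neither $a$ nor $b$ is even, then $|\widehat f|\ne|\widehat g|$ as functions on $\mathbb R$. In particular, $g$ is then no trivial ambiguity of $f$.*

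*Proof.* The real parts of $\widehat f$ and $\widehat g$ coincide, and their imaginary parts are $-S_a-S_b$ and $-S_a+S_b$. This gives (2.1). If $a$ and $b$ are not even, then $S_a$ and $S_b$ are non-zero analytic functions, and so is their product. ∎

We will obtain agreement on symmetric ranges $|\ell|\le K$. For spike signals, the modulation

$$c_j^{(0)}\mapsto \mathrm e^{\mathrm iKT_j}\,c_j^{(0)}\tag{2.2}$$

preserves each of (A1)–(A3) and replaces $\widehat f$ by $\widehat f(\cdot-K)$. It therefore moves the range to $0,\dots,2K$.

## 3 Lower bounds for distributions with discrete support

By (2.1), every integer in a long interval has to be a zero of $S_a$ or of $S_b$. We first construct a signal $b$ with at most $d$ spikes such that $S_b$ vanishes at all but about $J^2/2$ of the first $Jd$ integers. We then remove the exceptions by a narrow cluster $a$, at the price of one spike each. Choosing $d$ and $J^2$ proportional to $N$ leads to the exponent $3/2$.

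### 3.1 First step: A perturbed Dirac comb without collisions

Let $d\ge2$ and $n:=2d+1$. For real $\varepsilon$, we consider

$$\Lambda_\varepsilon(z):=z^{2d+1}+\varepsilon z^{d+1}-\varepsilon z^d-1 .\tag{3.1}$$

On the unit circle,

$$\Lambda_\varepsilon(\mathrm e^{\mathrm it})=2\mathrm i\,\mathrm e^{\mathrm int/2}\bigl(\sin\tfrac{nt}2+\varepsilon\sin\tfrac t2\bigr).$$

By the implicit function theorem, the simple zeros $2\pi j/n$, $|j|\le d$, of $\sin(nt/2)$ continue to real-analytic zeros $t_j(\varepsilon)$ of the last factor for $|\varepsilon|<\varepsilon_0$. For a sufficiently small $\varepsilon_0\in(0,1)$, we have

$$t_{-j}=-t_j,\qquad 0=t_0<t_1<\dots<t_d<\pi .$$

The numbers $\mathrm e^{\mathrm it_j}$ are thus all $n$ zeros of $\Lambda_\varepsilon$. Implicit differentiation gives

$$t_j'(0)=-\tfrac2n(-1)^j\sin\tfrac{\pi j}n=-\tfrac2n\,s_j,\qquad s_j:=\sin(j\phi),\quad\phi:=\tfrac{2\pi(d+1)}n .\tag{3.2}$$

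The following lemma treats two parameters at once. The second one will be needed in Section 5.

**Lemma 3.1.** *For almost all $(\varepsilon,\eta)\in(-\varepsilon_0,\varepsilon_0)^2$, each of the two lists*

$$t_1(\eta),\dots,t_d(\eta),\,t_1(\varepsilon),\dots,t_d(\varepsilon)\qquad\text{and}\qquad t_1(\eta),\dots,t_d(\eta),\,-t_1(\varepsilon),\dots,-t_d(\varepsilon)$$

*is collision-free modulo $2\pi$.*

*Proof.* Since $\gcd(d+1,n)=1$, the number $\zeta:=\mathrm e^{\mathrm i\phi}$ is a primitive $n$th root of unity. An equality $s_j=s_k$ requires $\zeta^{j-k}=1$ or $\zeta^{j+k}=-1$, and the latter is impossible for odd $n$. Hence $s_{-d},\dots,s_d$ are distinct. In particular, $s_j\ne0$ and $s_j+s_k\ne0$ for $1\le j,k\le d$.

Choose two different unordered pairs of entries from one list, allowing repetitions within a pair. Let $D(\varepsilon,\eta)$ be the difference of their sums. Since $D$ is analytic, the set where $D\in2\pi\mathbb Z$ is a null set unless $D$ is a constant in $2\pi\mathbb Z$. There are only finitely many choices, so it suffices to exclude this alternative. Assume that it holds. Then both partial derivatives of $D$ vanish at the origin.

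Case 1: One of the parameters occurs in exactly one of the four terms. Then (3.2) yields $s_j=0$ for some $1\le j\le d$, which is false.

Case 2: Each parameter occurs twice. If its two terms belong to the same pair, we get $s_j+s_k=0$, which is false. Otherwise, each parameter gives an equation $s_j=s_k$, and the two pairs coincide.

Case 3: All four terms have the same parameter. Denote their indices by $j_1,j_2$ and $j_3,j_4$. From $D(0,0)\in2\pi\mathbb Z$, we obtain $j_1+j_2\equiv j_3+j_4\pmod n$. Both sums therefore equal some $q\in\{2,\dots,2d\}$. The equation $s_{j_1}+s_{j_2}=s_{j_3}+s_{j_4}$ reads

$$\sin\tfrac{q\phi}2\,\cos\tfrac{(j_1-j_2)\phi}2=\sin\tfrac{q\phi}2\,\cos\tfrac{(j_3-j_4)\phi}2 .$$

The sine is non-zero because $\zeta^q\ne1$. Equality of the cosines implies $j_1-j_2\equiv\pm(j_3-j_4)\pmod n$. Both differences have modulus below $d$, so the congruence is an equality. Again, the two pairs coincide. ∎

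The perturbation thus destroys all collisions of the comb. We show next that it preserves many vanishing Fourier coefficients. For integers $J\ge1$ and $p\ge0$, put

$$\begin{aligned}\Gamma_J&:=\{ud+v(d+1):u,v\in\mathbb N_0,\ u+v\le J-1\},\\ E_{J,p}&:=\{\ell\in\mathbb Z:\ell\ge1,\ \operatorname{dist}(\ell,\Gamma_J)\le p+1\}.\end{aligned}$$

**Lemma 3.2.** *Let $|\varepsilon|<\varepsilon_0$ and $t_j=t_j(\varepsilon)$. Let $\psi$ be a real polynomial of degree at most $p$, and set*

$$b:=\sum_{j=1}^d\psi(\cos t_j)\,\sin t_j\;\delta(\cdot-t_j).\tag{3.3}$$

*Then $S_b(\ell)=0$ for all integers $1\le\ell\le Jd-p-2$ outside $E_{J,p}$. Moreover,*

$$|E_{J,p}|\le\tfrac12J(J+4p+5)-2 .\tag{3.4}$$

*Proof.* Let $\sigma_k:=\sum_{j=-d}^d\mathrm e^{\mathrm ikt_j}=1+2\sum_{j=1}^d\cos(kt_j)$. For small $|z|$,

$$-\sum_{k\ge1}\frac{\sigma_k}k\,z^k=\log\prod_{j=-d}^d\bigl(1-z\,\mathrm e^{\mathrm it_j}\bigr)=\log\bigl(1+\varepsilon z^d-\varepsilon z^{d+1}-z^{2d+1}\bigr).$$

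The expansion of the right-hand side contains only powers $z^{ud+v(d+1)}$ with $u,v\in\mathbb N_0$. Hence $\sigma_k=0$ whenever $1\le k\le Jd-1$ and $k\notin\Gamma_J$.

Writing $\psi(\cos t)\sin t=\sum_{\nu=1}^{p+1}\psi_\nu\sin(\nu t)$, we find

$$S_b(\ell)=\frac14\sum_{\nu=1}^{p+1}\psi_\nu\,(\sigma_{\ell-\nu}-\sigma_{\ell+\nu}).$$

If $1\le\ell\le Jd-p-2$ and $\ell\notin E_{J,p}$, then $\ell>p+1$ because $0\in\Gamma_J$. All indices $\ell\pm\nu$ therefore lie in $[1,Jd-1]\setminus\Gamma_J$, and $S_b(\ell)=0$.

Finally, $\Gamma_J$ is the union of the blocks $\{qd,\dots,qd+q\}$ for $q=0,\dots,J-1$. Consequently,

$$|E_{J,p}|\le p+1+\sum_{q=1}^{J-1}(q+2p+3)=\tfrac12J(J+4p+5)-p-2 .\qquad∎$$

### 3.2 Second step: Removing the exceptional samples

**Lemma 3.3.** *Let $R\ge2$, and let $\varphi_1,\dots,\varphi_{R-1}\colon\mathbb R\to\mathbb R$ be linearly independent analytic functions. Let $B$ be a finite collision-free set and $\rho>0$. Then there are $\alpha_1,\dots,\alpha_R\in(0,\rho)$ and non-zero real numbers $a_1,\dots,a_R$ with the following properties.*

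1. *$\sum_{r}a_r\varphi_k(\alpha_r)=0$ for $k=1,\dots,R-1$.*
2. *For every choice of signs, the list $\pm\alpha_1,\dots,\pm\alpha_R$, extended either by $B$ or by $-B$, is collision-free.*

*Proof.* By linear independence, each maximal minor of the $(R-1)\times R$ matrix $(\varphi_k(\alpha_r))$ is a non-zero analytic function of $(\alpha_1,\dots,\alpha_R)$. Outside a null set, none of these minors vanishes. Cramer's rule then gives a kernel vector without zero entries.

After removing countably many hyperplanes, we may also assume that the $\alpha_r$ are linearly independent over $\mathbb Q$ modulo the rational span of $B$. In a relation $x_1+x_2=x_3+x_4$ between entries of the extended list, each $\pm\alpha_r$ must then occur equally often on both sides. After cancelling these terms, we are left with a relation in $B$ or $-B$ that has the same number of terms, at most two, on each side. Such a relation is trivial. ∎

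**Proposition 3.4.** *Let $d\ge2$, $0\le p<d$, $J\ge1$ and $N\ge d+\frac12J(J+4p+5)$ be integers. Then there are admissible signals $f,g$ with $N$ positive spikes each, with support lengths below $(1-p/d)\pi$, and with different intensity functions, such that*

$$|\widehat f(\ell)|=|\widehat g(\ell)|\qquad\text{for all integers }|\ell|\le Jd-p-2 .$$

*Proof.* We have $t_{d-p}(0)=2\pi(d-p)/(2d+1)<(1-p/d)\pi$. By Lemma 3.1, we can choose a small $\varepsilon$ such that this inequality persists and $t_1,\dots,t_d$ is collision-free. We define $b$ by (3.3) with

$$\psi(x)=\prod_{k=d-p+1}^d(x-\cos t_k),$$

where the empty product is $1$. Then $b$ has the support $B=\{t_1,\dots,t_{d-p}\}$, and its coefficients there are positive.

Put $R:=N-(d-p)$. By (3.4), the set $E_{J,p}$ is contained in a set $E$ of exactly $R-1$ positive integers. We apply Lemma 3.3 to the functions $\sin(\ell\,\cdot)$, $\ell\in E$, with

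$$\rho:=\min\{t_1,\ (1-p/d)\pi-t_{d-p}\}.$$

This yields a signal $a$ with $R$ spikes such that $S_a$ vanishes on $E$. Whenever $a_r<0$, we replace $(a_r,\alpha_r)$ by $(-a_r,-\alpha_r)$, which does not change $S_a$. We then multiply $a$ by a small positive number so that all its coefficients are smaller than those of $b$.

The signals $f=a+b$ and $g=a+b(-\cdot)$ have $N$ positive spikes and satisfy (A1). Their support lengths are below $t_{d-p}+\rho\le(1-p/d)\pi$. In each of them, one outer knot belongs to $a$ and the other to $b$ or $b(-\cdot)$, which gives (A2).

The even function $S_aS_b$ vanishes at $0$. By Lemma 3.2 and the choice of $a$, it also vanishes at $1,\dots,Jd-p-2$. Neither $a$ nor $b$ is even, since the knots of each have distinct non-zero moduli. Lemma 2.2 completes the proof. ∎

We now balance the two parts of the signal. For $N\ge\frac38(4p+7)^2$, we choose

$$\xi:=\sqrt{2N/3},\qquad J:=\lfloor\xi\rfloor,\qquad d:=N-\tfrac12J(J+4p+5).\tag{3.5}$$

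Then $d$ is an integer, $\xi\ge2p+\frac72$, and

$$d\ge\xi^2-(2p+\tfrac52)\,\xi\ge\xi>p+2 .$$

Moreover,

$$\begin{aligned}Jd-p-2&\ge(\xi-1)\bigl(\xi^2-(2p+\tfrac52)\xi\bigr)-p-2\\&\ge\xi^3-(2p+\tfrac72)\,\xi^2=(2N/3)^{3/2}-\tfrac{4p+7}3\,N .\end{aligned}\tag{3.6}$$

**Theorem 3.5.** *For every $N\ge19$, there are admissible signals $f,g$ of the form (1.1), with positive coefficients and not related by a trivial ambiguity, such that*

$$|\widehat f(\ell)|=|\widehat g(\ell)|\qquad\text{for all integers }|\ell|\le(2N/3)^{3/2}-\tfrac73N .$$

*For complex coefficients, we have*

$$2\,(2N/3)^{3/2}-\tfrac{14}3N\;<\;M(N)\;\le\;2N(N-1)+1 .$$

*Proof.* The first assertion follows from Proposition 3.4 with $p=0$, together with (3.5) and (3.6). After the modulation (2.2) with $K=Jd-2$, the intensities agree at $0,\dots,2K$. Hence $M(N)\ge2K+2$. The upper bound is Proposition 2.1. ∎

The support lengths in this proof are close to $\pi$. Positive values of $p$ give a bound for oversampled data.

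**Corollary 3.6.** *Let $0<\kappa\le1/10$ and $N\ge100$. Then there are admissible signals with $N$ positive spikes and support lengths below $(1-\kappa)\pi$ that are not related by a trivial ambiguity, but whose intensities agree at all integers*

$$|\ell|\le\tfrac1{40}\,N\min\{\sqrt N,\,1/\kappa\}.$$

*Proof.* Let $\lambda:=\min\{\sqrt N,1/\kappa\}\ge10$. We take $d=\lfloor N/2\rfloor$, $p=\lceil\kappa d\rceil$ and $J=\lfloor\lambda/5\rfloor\ge2$. Then $p+2\le d$, and

$$\tfrac12J(J+4p+5)\le5J^2+\kappa NJ\le\tfrac25N .$$

Proposition 3.4 applies, and $Jd-p-2\ge(J-1)\,d\ge\frac\lambda{15}\cdot\frac{3N}8$. ∎

**Remark 3.7.** The superlinear growth is caused by the equidistant sampling. By a theorem of Sontag [So02], almost every choice of $2r+1$ points distinguishes all distinct members of a jointly real-analytic family of functions on $\mathbb R$ with parameters in $\mathbb R^r$. We apply this to $|\widehat f|^2$ with $r=3N$. It shows that almost every set of $6N+1$ frequencies determines the intensity functions of all signals (1.1) simultaneously. Such a set therefore distinguishes all admissible signals up to trivial ambiguities.

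## 4 Lower bounds for spline functions with arbitrary knots

For fixed knots $T_1<\dots<T_{N+m}$, the real splines (1.2) form a space of dimension $N$. The map $f\mapsto f^{(m)}$ is injective on this space, since $f$ has compact support. Its values are real spike signals with

$$\sum_{j=1}^{N+m}c_j^{(0)}\,T_j^\mu=0\qquad(\mu=0,\dots,m-1).\tag{4.1}$$

The solutions of (4.1) also form a space of dimension $N$. Hence each of them is the $m$th derivative of a real spline (1.2). We therefore only have to build these moment conditions into the construction.

**Theorem 4.1.** *Let $m\ge1$ and $N\ge\frac38(4m+7)^2$. Then there are admissible real splines $f,g$ of the form (1.2), not related by a trivial ambiguity, such that*

$$|\widehat f(\ell)|=|\widehat g(\ell)|\qquad\text{for all integers }|\ell|\le(2N/3)^{3/2}-\tfrac{4m+7}3\,N .$$

*Proof.* We use (3.5) with $p=m$ and choose $\varepsilon$ such that $t_1,\dots,t_d$ is collision-free. The vanishing of the moments of orders $0,\dots,m-1$ of (3.3) imposes $m$ homogeneous linear conditions on $\psi$. Let $\psi\ne0$ be a solution of degree at most $m$. The support $B$ of the resulting signal $b$ has $d'$ elements, where $1\le d-m\le d'\le d$.

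Put $R:=N+m-d'$. By (3.4) and (3.5),

$$R-m-2\ge N-d-2\ge|E_{J,m}| .$$

We enlarge $E_{J,m}$ to a set $E$ of $R-m-2$ positive integers. The $R-1$ functions

$$1,\ \alpha,\ \dots,\ \alpha^m,\qquad\sin(\ell\alpha)\quad(\ell\in E)$$

are linearly independent. Lemma 3.3 with $\rho=\min\{t_1,\pi-t_d\}$ gives a signal $a$ with $R$ spikes in $(0,\rho)$. Its moments of orders $0,\dots,m$ vanish, and $S_a=0$ on $E$. We scale $a$ so that its coefficients are smaller in modulus than the non-zero coefficients of $b$.

As in Proposition 3.4, the signals $a+b$ and $a+b(-\cdot)$ satisfy (A1)–(A3). Each has $N+m$ knots and fulfills (4.1). They are therefore the $m$th derivatives of admissible splines $f$ and $g$. By Lemma 2.2,

$$\omega^{2m}\bigl(|\widehat f(\omega)|^2-|\widehat g(\omega)|^2\bigr)=4\,S_a(\omega)\,S_b(\omega),$$

and the right-hand side is not identically zero. By Lemma 3.2 and the choice of $a$, it vanishes at all integers $1\le|\ell|\le Jd-m-2$.

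Near the origin, the moment conditions give $S_a(\omega)=\mathcal O(\omega^{m+1})$ and $S_b(\omega)=\mathcal O(\omega^m)$. Thus the intensities also agree at $0$. The assertion now follows from (3.6). ∎

## 5 A quadratic bound beyond the critical step size

So far, the cluster $a$ has needed about $J^2/2$ spikes. If its knots are also taken from the zeros of a polynomial (3.1), then $2J+1$ spikes are enough. These knots are further apart, so one of the two signals becomes slightly longer than (A3) permits.

**Theorem 5.1.** *Let $0<\kappa<1$ and $N\ge6/\kappa$. Then there are real signals $f,g$ of the form (1.1) with the following properties.*

1. *Both satisfy (A1) and (A2), and the knots of each are collision-free even modulo $2\pi$.*
2. *$L(f)<\pi$ and $L(g)<(1+\kappa)\pi$.*
3. *The equality $|\widehat f(\ell)|=|\widehat g(\ell)|$ holds for all integers $|\ell|\le\frac{\kappa}{2(1+\kappa)^2}N^2-2N$, but not for all $\ell\in\mathbb Z$.*

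*Proof.* We set

$$R:=\Bigl\lfloor\frac{\kappa N}{1+\kappa}\Bigr\rfloor\ge3,\qquad d:=N-R\ge\frac N{1+\kappa},\qquad J:=\Bigl\lfloor\frac{R-1}2\Bigr\rfloor\ge1 .$$

Then $2J+1\le R<d$. Since $J\ge\frac12\bigl(\frac{\kappa N}{1+\kappa}-3\bigr)$ and $N>6$, we have

$$Jd-2\ge\frac{\kappa}{2(1+\kappa)^2}\,N^2-2N .$$

Choose $(\varepsilon,\eta)$ as in Lemma 3.1 and sufficiently close to the origin. Let $b=\sum_jb_j\,\delta(\cdot-t_j)$ be the signal (3.3) with $\psi=1$ and $t_j=t_j(\varepsilon)$. For $r=1,\dots,R$, put

$$\alpha_r:=t_r(\eta),\qquad\theta_r:=d\alpha_r,\qquad w_r:=|1+\eta\,\mathrm e^{\mathrm i\theta_r}|^2>0 .$$

For $\eta=0$, we have $\theta_r=2\pi rd/n$, where $n$ is odd and coprime to $d$. Hence, for small $\eta$, the values $\sin\theta_r$ are non-zero and the values $\cos\theta_r$ are distinct. We define $a:=\sum_ra_r\,\delta(\cdot-\alpha_r)$ by

$$a_r:=\frac{c\,w_r^J}{\sin\theta_r\,\prod_{k\ne r}(\cos\theta_r-\cos\theta_k)},$$

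where $c>0$ is so small that $|a_r|<b_j$ for all $r$ and $j$. As before, let $f=a+b$ and $g=a+b(-\cdot)$.

We first show that $S_a$ vanishes on $E_{J,0}$. The quotient $\sin(q\theta)/\sin\theta$ is a polynomial of degree $q-1$ in $\cos\theta$. Its divided difference at the $R$ nodes $\cos\theta_r$ vanishes for $q\le R-1$. Thus

$$\sum_{r=1}^Ra_r\,w_r^{-J}\sin(q\theta_r)=0\qquad(q=1,\dots,2J).\tag{5.1}$$

Because $1=(d+1)-d$, each $\ell\in E_{J,0}$ can be written as $\ell=ud+v(d+1)$ with integers $|u|,|v|\le J$. For $x=\mathrm e^{\mathrm id\alpha_r}$ and $y=\mathrm e^{\mathrm i(d+1)\alpha_r}$, the equation $\Lambda_\eta(\mathrm e^{\mathrm i\alpha_r})=0$ reads $y\,(x+\eta)=1+\eta x$. Since $w_r=(1+\eta x)(1+\eta x^{-1})$, we obtain

$$w_r^J\,\mathrm e^{\mathrm i\ell\alpha_r}=w_r^J\,x^uy^v=x^{u-v}\,(1+\eta x)^{J+v}\,(1+\eta x^{-1})^{J-v}.$$

The right-hand side is a Laurent polynomial in $x=\mathrm e^{\mathrm i\theta_r}$ with exponents in $[u-J,u+J]\subset[-2J,2J]$. Its coefficients are real and independent of $r$. Taking imaginary parts, we get

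$$w_r^J\sin(\ell\alpha_r)=\sum_{q=1}^{2J}\beta_{\ell,q}\sin(q\theta_r)$$

with real numbers $\beta_{\ell,q}$ independent of $r$. Now (5.1) gives $S_a(\ell)=0$. By Lemmas 2.2 and 3.2, the intensities agree for $|\ell|\le Jd-2$.

Next, we check the first two properties. Lemma 3.1 gives collision-freeness modulo $2\pi$, and hence (A1). All knots of $f$ lie in $(0,\pi)$. The length $L(g)=\alpha_R+t_d$ is close to

$$\frac{2\pi N}{2d+1}<\frac{\pi N}d\le(1+\kappa)\pi .$$

The outer coefficients of $g$ are $b_d$ and $a_R$. Those of $f$ are $b_d$ and either $a_1$ or $b_1$. Here $b_1$ and $b_d$ are close to the different numbers $\sin(2\pi/n)$ and $\sin(\pi/n)$. Together with the choice of $c$, this proves (A2).

Finally, we have

$$4\,S_a(\omega)\,S_b(\omega)=2\sum_{r,j}a_rb_j\bigl[\cos(\omega(\alpha_r-t_j))-\cos(\omega(\alpha_r+t_j))\bigr].$$

By the first property, the frequency $\alpha_1-t_1$ differs modulo $2\pi$ from all other frequencies $\pm(\alpha_r-t_j)$. It is close to $0$, whereas $\alpha_r+t_j$ is close to $2\pi(r+j)/n$ with $2\le r+j<n$. So it also differs modulo $2\pi$ from all $\pm(\alpha_r+t_j)$. The sequence $\mathrm e^{\mathrm i\ell(\alpha_1-t_1)}$ therefore has the coefficient $a_1b_1\ne0$, and (2.1) does not vanish on all of $\mathbb Z$. ∎

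For $\kappa\ge0$, consider the signals (1.1) with (A1), (A2) and $L(f)<(1+\kappa)\pi$. Let $M_\kappa(N)$ be the least $M$ such that, within this class, the intensities at $0,\dots,M-1$ determine the intensities at all integers. Signals that are indistinguishable on the whole grid, for instance by aliasing, do not affect this number. By Proposition 2.1, we have $M_0(N)=M(N)$. Theorem 5.1, the modulation (2.2) and Proposition 2.1 now give the following result.

**Corollary 5.2.** *For $0<\kappa<1$ and $N\ge6/\kappa$,*

$$\frac{\kappa}{(1+\kappa)^2}\,N^2-4N\;\le\;M_\kappa(N)\;\le\;2N(N-1)+1 .$$

*In particular, $M_\kappa(N)=\Theta(N^2)$ for each fixed $\kappa\in(0,1)$.*

## 6 Examples

**Example 6.1.** For $N=1000$ and $p=0$, the choice (3.5) gives $J=25$ and $d=625$. The signals consist of a perturbed comb with 625 spikes and a cluster with 375 spikes, and their intensities agree for $|\ell|\le15\,623$. After modulation, the first $31\,247$ samples coincide. By Remark 3.7, almost any $6001$ frequencies would distinguish all admissible signals of this size up to trivial ambiguities.

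**Example 6.2.** If (A1) is dropped, the unperturbed comb already gives a quadratic range. For $\varepsilon=0$, the power sum $\sigma_k$ vanishes unless $n$ divides $k$. With $\psi=1$, the only possible non-zero values of $S_b$ on $1,\dots,Jn-2$ occur at the $2J-1$ integers $1$ and $qn\pm1$, $1\le q<J$.

We take $d=R=2J$ and construct $a$ as in Proposition 3.4, applying Lemma 3.3 with $B=\emptyset$. This gives positive signals with $N=4J$ spikes that satisfy (A2) and (A3). Their intensity functions differ but agree at all integers $|\ell|\le N(N+1)/4-2$. The smaller exponent in Theorem 3.5 is thus the price that our construction pays for removing the collisions.

**Example 6.3.** Theorem 3.1 of [BP17] is stated with $\frac32N(N-1)+1$ samples, which are fewer than in Proposition 2.1. For $N=2$, these four samples do not always suffice. The admissible signals

$$f=\sqrt{\tfrac32}\;\delta+\tfrac{\mathrm i}{\sqrt2}\,\delta\bigl(\cdot-\tfrac\pi3\bigr),\qquad g=\bigl(\tfrac1{\sqrt2}+1\bigr)\,\delta+\bigl(\tfrac1{\sqrt2}-1\bigr)\,\delta\bigl(\cdot-\tfrac{2\pi}3\bigr)$$

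have the squared intensities

$$|\widehat f(\omega)|^2=2+\sqrt3\,\sin\tfrac{\pi\omega}3,\qquad|\widehat g(\omega)|^2=3-\cos\tfrac{2\pi\omega}3 .$$

Both take the values $2,\frac72,\frac72,2$ at $\omega=0,1,2,3$. Together with Proposition 2.1, this shows $M(2)=5$.

For these data, the reduced linear system in [BP17, Section 3.1] becomes $0=0$. The full Prony system and the almost sure statements of that paper are not affected. We do not know whether the smaller count is valid for all admissible signals when $N$ is large.

## References

[BA22] B. G. Bodmann, A. Abouserie: Spikes, roots, and modulations: Phase retrieval for finitely-supported complex measures. arXiv:2204.00190.

[BB95] E. Bavencoffe, J.-P. Bézivin: Une famille remarquable de suites récurrentes linéaires. *Monatsh. Math.* 120 (1995), 189–203.

[BP17] R. Beinert, G. Plonka: Sparse phase retrieval of one-dimensional signals by Prony's method. arXiv:1701.08947.

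[BR23] R. Beinert, S. Rezaei: Prony-based super-resolution phase retrieval of sparse, multivariate signals. arXiv:2301.07696.

[CEG13] Y. Chen, Y. C. Eldar, A. J. Goldsmith: An algorithm for exact super-resolution and phase retrieval. arXiv:1310.7552.

[KS20] P. Kurasov, P. Sarnak: Stable polynomials and crystalline measures. *J. Math. Phys.* 61 (2020), 083501. arXiv:2004.05678.

[RCLV13] J. Ranieri, A. Chebira, Y. M. Lu, M. Vetterli: Phase retrieval for sparse signals: Uniqueness conditions. arXiv:1308.3058.

[So02] E. D. Sontag: For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12 (2002), 553–583.

[XX26] Y. Xia, Z. Xu: Fourier phase retrieval for finite unions of intervals. arXiv:2606.19855.
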